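\documentclass[10pt,onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dia}{d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exponentially small worst-case convergence exponents in phase retrieval with phase diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Convex Optimization-based Phase Retrieval (COPR) algorithm of Doelman, Nguyen and Verhaegen converges locally linearly when the propagation matrix is unitary, as it is for a single image. We show how badly this can fail when images are added. We work in their zonal model on an $m\times m$ grid, without aperture or amplitude constraints.
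For every even $m\ge24$ we construct an arbitrarily weak phase diversity for a second image, and a pupil function that is locally unique up to a global phase. From almost every nearby starting point, the error of COPR after $k$ iterations is $\Theta(k^{-1/(L-2)})$ with $L=2^{\Theta(m^2)}$. Here $L$ is the order to which the residual vanishes, and its size is the largest possible up to the constant in the exponent.
For any fixed number of images with pure defocus, at one specific spacing and for infinitely many $m$, we obtain $L=2^{\Omega(m)}$ and the corresponding rate on an open set of starting points. A similar lower bound follows for the Gerchberg--Saxton algorithm. The pupil functions are specially constructed: they encode a chain of four-bar linkages.
\end{abstract}

\section{Introduction}

Estimating a wavefront from images of a point source leads to the phase retrieval problem
\begin{equation}\label{eq:problem}
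\mbox{find}\quad a\in\C^{n_a}\ \mbox{ such that }\ y=|Ua|^2,
\end{equation}
with measured intensities $y\in\R_+^{n_y}$ and a propagation matrix $U\in\C^{n_y\times n_a}$.
Doelman, Nguyen and Verhaegen \cite{DNV} solve \eqref{eq:problem} by a sequence of nuclear norm minimizations, called COPR. They prove local linear convergence at every solution when $U$ is unitary \cite[Theorem 5.2]{DNV}, and they express the hope that this persists for matrices close to unitary. In their zonal model a unitary $U$ describes one image, whereas phase diversity uses at least two. This paper asks what remains of the theorem in that case.

One group of earlier results gives upper bounds on the error. Projection methods for several images converge locally linearly under a spectral gap or metric subregularity assumption \cite{TSV,TSLV}. Without such assumptions, Noll and Rondepierre \cite{NR} show that the Gerchberg--Saxton algorithm \cite{GS} converges locally at a rate $O(k^{-\rho})$, for an unspecified $\rho>0$.

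A second group gives obstructions. The closest to ours is due to Barnett, Epstein, Greengard and Magland \cite{BEGM}. For one image with a support constraint, they show that the constraint sets typically meet non-transversally. The local inverse is then only H\"older continuous, often with exponent at most $1/2$. Alaifari and Grohs \cite{AG} obtain exponentially large stability \emph{constants} for Gabor phase retrieval. Huang and Xu \cite{HX} give a complexity-theoretic obstruction to linearly convergent algorithms in one dimension. We are not aware of earlier examples with phase diversity in which the \emph{exponent} deteriorates with the size of the grid.

In this paper we show that it can deteriorate exponentially. Call a locally unique solution of \emph{order} $L$ if the smallest residual at distance $t$ from it is proportional to $t^L$. On an $m\times m$ grid we construct the following.
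\begin{enumerate}
\item For even $m\ge24$, two images that differ by an arbitrarily weak, designed diversity, and a solution of order $2^{\Theta(m^2)}$. Almost every nearby COPR sequence has error $\Theta(k^{-1/(L-2)})$. No injective $U$ with $m^2$ columns has a solution of order $9^{m^2}$ or more.
\item For $n_d\ge2$ images with the defocus diversities $\pi d|x|^2/m$, $0\le d<n_d$, and $m=2N^2\ge2(4n_d)^3$, a solution of order at least $2^{\lfloor m/(4n_d)^3\rfloor}$. COPR has the corresponding rate on an open set of starting points. For $n_d=2$ the example also forces the exponent $\rho$ of \cite{NR} to be $2^{-\Omega(m)}$.
\end{enumerate}

Repeated squaring is a classical source of exponential orders. It occurs for polynomial systems \cite{Kollar} and for the Leonardo frameworks of rigidity theory \cite{TL,GHT}, and our linkage is a variant of the latter. In those settings the equations can be chosen one at a time. Here the Fourier transform dictates them, and every pixel of every image is measured. Our contribution is to realize the linkage under these restrictions.

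In Section~\ref{sec:model} we formulate the problem and define the order. In Section~\ref{sec:copr} we relate the order to the convergence of COPR. Section~\ref{sec:examples} presents the examples, and Section~\ref{sec:remarks} contains concluding remarks. The longer proofs are in the appendices.

\section{Phase diversity and the order of a solution}\label{sec:model}

\subsection{Problem formulation in zonal form}

A pupil function is a vector $a$ indexed by $\Z_m^2$, so that $n_a=m^2$. Let
\[
(Fa)(\omega)=\frac1m\sum_{x\in\Z_m^2}a(x)e^{-2\pi i\,\omega\cdot x/m},
\]
and let $\dia(v)$ be the diagonal matrix with diagonal $v$. Real phase diversities $\phi_0,\dots,\phi_{n_d-1}$ produce the images
\[
y_d=|U_da|^2,\qquad U_d=F\dia(e^{i\phi_d}).
\]
Stacking the $y_d$ and the unitary matrices $U_d$ gives \eqref{eq:problem}. The rest of this section and Section~\ref{sec:copr} apply to any injective $U$.

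\subsection{The order of an isolated solution}

Fix $a^*\ne0$ and $y=|Ua^*|^2$. Define the residual and the error by
\begin{equation}\label{eq:fr}
f(a)=\norm{y-|Ua|^2}_1,\qquad r(a)=\min_{|c|=1}\norm{a-ca^*},
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm. We call $a^*$ \emph{isolated} if $f(a)>0$ whenever $r(a)$ is positive and sufficiently small. Near such a point, $r$ is the distance to the whole solution set.

We use standard properties of semialgebraic sets from \cite{BCR,vdD}. By Puiseux expansion, an isolated solution satisfies
\begin{equation}\label{eq:order}
\min\{f(a): r(a)=t\}=(\kappa+o(1))\,t^L\qquad(t\downarrow0)
\end{equation}
for some $\kappa>0$ and rational $L>0$. We call $L$ its \emph{order}. Constants in local estimates may depend on $U$ and $a^*$, and constants in convergence rates also on the sequence.

The order limits every reconstruction method. By \eqref{eq:order}, for small $\delta$ there is a pupil function with $r(a)\ge c\delta^{1/L}$ whose intensities are within $\delta$ of $y$ in the $\ell_1$-norm. Under worst-case noise of size $\delta$, any estimator therefore errs by at least $c\delta^{1/L}/2$ on $a$ or on $a^*$.

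A known inequality bounds the order from above.

\begin{lemma}\label{lem:upper}
Every isolated solution has order $L<9^{n_a}$.
\end{lemma}
\begin{proof}
Gwo\'zdziewicz \cite{Gw} proved that a real polynomial $P$ of degree $D$ in $n$ variables, with an isolated zero at the origin, satisfies $|P(x)|\ge c\norm{x}^{(D-1)^n+1}$ near the origin. On the real hyperplane
\begin{equation}\label{eq:slice}
\Sigma=\{a:\im\,((a^*)^Ha)=0\}
\end{equation}
we have $r(a)=\norm{a-a^*}$ near $a^*$. The quartic $\norm{y-|Ua|^2}^2\le f(a)^2$ has an isolated zero on $\Sigma$ at $a^*$. Hence $2L\le3^{2n_a-1}+1$.
\end{proof}

\section{Convergence analysis of COPR}\label{sec:copr}

A COPR sequence \cite{DNV} is an iteration $a_{k+1}\in T(a_k)$, where $T(a)$ is the set of minimizers of
\begin{equation}\label{eq:copr}
g_a(x)=\norm{\begin{pmatrix}
\dia\big(y-|Ux|^2+|U(x-a)|^2\big)&\dia\big(\overline{U(x-a)}\big)\\
\dia\big(U(x-a)\big)&I\end{pmatrix}}_* .
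\end{equation}
Here $\norm{\cdot}_*$ is the nuclear norm. The matrix is real-affine in $x$, so $g_a$ is convex.

We first verify descent conditions of the type used in \cite{ABS}. They involve the slope
\[
|\nabla f|(a)=\limsup_{x\to a}\frac{\max\{f(a)-f(x),0\}}{\norm{x-a}}.
\]

\begin{lemma}\label{lem:descent}
There are $c_1,c_2>0$ such that, for $r(a)$ sufficiently small, $T(a)$ is nonempty and every $a_+\in T(a)$ satisfies
\begin{equation}\label{eq:descent}
f(a_+)+c_1\norm{a_+-a}^2\le f(a),\qquad |\nabla f|(a_+)\le c_2\norm{a_+-a}.
\end{equation}
\end{lemma}
\begin{proof}
Put $e=y-|Ux|^2$ and $s=|U(x-a)|^2$. The matrix in \eqref{eq:copr} splits into Hermitian $2\times2$ blocks with trace $1+e_j+s_j$ and determinant $e_j$. Their nuclear norms are
\[
N_j=\sqrt{(1+e_j+s_j)^2+2|e_j|-2e_j}.
\]
Since $N_j^2-(1+|e_j|)^2=s_j(2+2e_j+s_j)$, we obtain
\begin{equation}\label{eq:split}
g_a(x)=n_y+f(x)+\sum_j s_jw_j,\qquad w_j=\frac{2+2e_j+s_j}{N_j+1+|e_j|}.
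\end{equation}
The weight $w_j$ is a Lipschitz function of $(e_j,s_j)$ near $(0,0)$, where it equals $1$. Choose $\delta>0$ such that all weights lie in $[1/2,2]$ for $r(a)\le\delta$ and $\norm{x-a}\le\delta$. On this set the last sum in \eqref{eq:split} is at least $c_1\norm{x-a}^2$, because $U$ is injective.

If also $f(a)<c_1\delta^2$, then $g_a>g_a(a)$ on the sphere $\norm{x-a}=\delta$. By convexity, minimizers exist and all lie inside this sphere. Comparing $g_a(a_+)$ with $g_a(a)$ gives the first inequality. As $x\to a_+$, the last sum in \eqref{eq:split} differs from its value at $a_+$ by at most $(c_2\norm{a_+-a}+o(1))\norm{x-a_+}$. Minimality of $a_+$ gives the second inequality.
\end{proof}

The next proposition converts the order into a rate. We state it on a subset $Z$, so that it also covers the Gerchberg--Saxton algorithm. Isolation, order and slope are then taken relative to $Z$. Part (i) is the usual \L ojasiewicz argument \cite{AB}. Part (ii) adapts the idea of asymptotic critical values from \cite{KMP}.

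\begin{proposition}\label{prop:rate}
Let $Z\subset\C^n$ be closed and $f:Z\to\R_+$ continuous, both semialgebraic and invariant under unimodular scalars. Let $a^*$ be an isolated zero of $f$ of order $L>2$. Suppose that a set-valued map $T$ on $Z$ satisfies the conclusion of Lemma~\ref{lem:descent}, and let $a_{k+1}\in T(a_k)$.
\begin{enumerate}
\item[(i)] If $r(a_0)$ is sufficiently small, then $r(a_k)=O(k^{-1/(L-2)})$.
\item[(ii)] There are arbitrarily large $A$ with the following property. If $r(a_0)$ is sufficiently small, depending on $A$, and $f(a_0)<A\,r(a_0)^L$, then
\begin{equation}\label{eq:rate}
r(a_k)=\Theta\big(k^{-1/(L-2)}\big).
\end{equation}
\end{enumerate}
In particular, \eqref{eq:rate} holds on a relatively open set of starting points whose closure contains $a^*$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

When there is only one degenerate direction besides the global phase, a single COPR step leads into this slow set almost surely.

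\begin{proposition}\label{prop:ae}
Let $a^*$ be an isolated solution of order $L>2$. Suppose that the derivative of $a\mapsto|Ua|^2$ at $a^*$ has a kernel of real dimension two. Then, for almost every $a_0$ in a neighborhood of $a^*$, every COPR sequence starting at $a_0$ satisfies \eqref{eq:rate}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ae}.
\end{proof}

\section{Solutions of exponential order}\label{sec:examples}

\subsection{A chain of four-bar linkages}

For $\ell\ge2$, let $X\subset\C^{2\ell+1}$ be the subspace of vectors $w=(\rho,\xi_1,\dots,\xi_\ell,\eta_1,\dots,\eta_\ell)$ with
\begin{equation}\label{eq:link}
(1-i)\rho+\xi_j+i\xi_{j+1}-2\eta_j=0\quad(1\le j\le\ell),\qquad \xi_{\ell+1}:=\rho.
\end{equation}
It contains the all-ones vector $\one$. When $|w|=\one$, each equation describes a closed quadrilateral with fixed side lengths.

\begin{lemma}\label{lem:link}
The subspace $X$ has the following properties.
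\begin{enumerate}
\item[(i)] Every $w\in X$ close to $\one$ with $|w|=\one$ is a multiple of $\one$.
\item[(ii)] There is an analytic curve $w(t)\in X$ with $w(0)=\one$, $\rho=1$, $\xi_1=e^{it}$ and $|w(t)|=\one+O(t^{2^\ell})$.
\item[(iii)] The purely imaginary vectors in $X$ form a space of real dimension two.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize $\rho=1$, write $\xi_j=e^{i\theta_j}$, and let \eqref{eq:link} define $\eta_j$. Then $4|\eta_j|^2-4=G(\theta_j,\theta_{j+1})$, where
\[
G(\alpha,\beta)=|1-i+e^{i\alpha}+ie^{i\beta}|^2-4.
\]
We have $G(\alpha,0)=2\cos\alpha-2$ and $\partial_\beta G(0,0)=-4$. Near the origin, $G=0$ is therefore equivalent to $\beta=\chi(\alpha)$, with $\chi$ analytic and $\chi(\alpha)=-\alpha^2/4+O(\alpha^3)$.

If $|w|=\one$, then $\theta_{\ell+1}=0$ forces $\theta_\ell=\dots=\theta_1=0$, which is (i). For (ii), take $\theta_1=t$ and $\theta_{j+1}=\chi(\theta_j)$ for $j<\ell$. Only $\eta_\ell$ then fails to be unimodular, and $G(\theta_\ell,0)=O(t^{2^\ell})$.

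For a purely imaginary vector, \eqref{eq:link} is equivalent to $\xi_{j+1}=\rho$ and $2\eta_j=\rho+\xi_j$. This leaves $\rho$ and $\xi_1$ free and proves (iii).
\end{proof}

The distance of $w(t)$ from the multiples of $\one$ is at least $c|t|$. Thus the linkage admits a displacement $t$ at the cost of a residual $O(t^{2^\ell})$.

\subsection{Two images with a weak diversity}

In the first construction we group the pixels in pairs. A positive fraction of the pairs carries the linkage. The other pairs absorb the resulting changes of the field without changing their intensities.

\begin{thm}\label{thm:weak}
Let $m\ge24$ be even, let $\varepsilon>0$, and put
\[
\ell=\left\lfloor\frac{\lfloor m/8\rfloor\lfloor m/4\rfloor-1}{7}\right\rfloor .
\]
There are diversities $\phi_0=0$ and $\phi_1$ with $\max|\phi_1|\le\varepsilon$, and a pupil function $a^*$, such that:
\begin{enumerate}
\item[(i)] all intensities in both images lie in $(0,1]$;
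\item[(ii)] $a^*$ is isolated, and its order satisfies $2^\ell\le L<9^{m^2}$;
\item[(iii)] for almost every starting point in a neighborhood of $a^*$, every COPR sequence satisfies $r(a_k)=\Theta(k^{-1/(L-2)})$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

Together with Lemma~\ref{lem:upper}, this shows that the largest order for two images on an even grid is $2^{\Theta(m^2)}$. For $m=128$, the grid size used in \cite{DNV}, the theorem gives $L\ge2^{73}$.

\begin{remark}\rm
Here $U/\sqrt2$ has orthonormal columns. Moreover, $U$ is within $\varepsilon$ in operator norm of $\binom FF$, for which COPR is exactly the iteration of the unitary matrix $F$. Multiplying the second block by $\varepsilon$ instead places $U$ within $\varepsilon$ of $\binom F0$, and changes neither the order nor the kernel in Proposition~\ref{prop:ae}. Closeness to a unitary matrix in any of these three senses therefore does not preserve linear convergence.
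\end{remark}

\subsection{Any fixed number of defocused images}

The diversity in Theorem~\ref{thm:weak} is designed for the purpose. In the second construction the diversities are ordinary defocus, and only the pupil function is chosen. It is a sum of modulated Dirac combs. On such combs defocus acts through a $4\times4$ matrix, which preserves the side lengths of a closed quadrilateral.

\begin{thm}\label{thm:defocus}
Let $n_d\ge2$, let $m=2N^2\ge2(4n_d)^3$ with $N$ a positive integer, and let
\[
\phi_d(x)=\pi d\,|x|^2/m,\qquad d=0,\dots,n_d-1.
\]
There is a pupil function $a^*$ that is an isolated solution of order
\[
L\ge2^\ell,\qquad \ell=\lfloor m/(4n_d)^3\rfloor .
\]
COPR satisfies $r(a_k)=\Theta(k^{-1/(L-2)})$ on an open set of starting points whose closure contains $a^*$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:defocus}.
\end{proof}

For two images this is the classical problem of recovering an array from $|z|$ and $|Fz|$.

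\begin{corollary}\label{cor:gs}
Let $m=2N^2\ge1024$. There is $z^*\in\C^{m\times m}$ that is isolated, up to a global phase, in the intersection of
\[
Z=\{z:|z|=|z^*|\}\quad\mbox{and}\quad B=\{z:|Fz|=|Fz^*|\},
\]
and has the following property. On a relatively open set of starting points in $Z$ whose closure contains $z^*$, the Gerchberg--Saxton iteration $z_{k+1}=P_ZP_Bz_k$ has error $\Theta(k^{-1/(L'-2)})$ with $L'\ge2^{m/512}$.
\end{corollary}
\begin{proof}
Take $n_d=2$ in Theorem~\ref{thm:defocus} and put $D=\dia(e^{i\phi_1})$. Completing the square gives $FDF^{-1}=\zeta\,\overline DF^{-1}\overline D$ with $|\zeta|=1$. After the unitary substitution $z=\overline DFa$, the images are $|z|^2$ and a reflection of $|Fz|^2$.

Let $\tilde f=\dist(\cdot,B)^2$. In Appendix~\ref{app:defocus} we construct a curve at distance at least $c|t|$ from the solutions, along which all pixel moduli change by $O(t^{2^\ell})$. Projecting it onto $Z$ shows that $\tilde f$ has order $L'\ge2^{\ell+1}\ge2^{m/512}$ on $Z$.

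Both projections are smooth near the unimodular multiples of $z^*$. For $z\in Z$ in this region, put $b=P_Bz$ and $z_+=P_Zb$. Then
\[
\tilde f(z)-\tilde f(z_+)\ge\norm{z-b}^2-\norm{z_+-b}^2
=\sum_{z_j\ne0}\frac{|b_j|}{|z_j|}|z_{+,j}-z_j|^2\ge\tfrac12\norm{z_+-z}^2 .
\]
The gradient of $\tilde f$ at $z_+$ is $2(z_+-P_Bz_+)$, and $z_+-b$ is normal to $Z$ at $z_+$. The slope on $Z$ is thus at most $2\norm{P_Bz-P_Bz_+}\le c_2\norm{z-z_+}$. Proposition~\ref{prop:rate} applies.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

The linear convergence theorem of \cite{DNV} holds at every solution for one image. For two images on an even grid, a guarantee $O(k^{-\rho})$ that holds for every diversity and every isolated solution must have $\rho\le2^{-\Omega(m^2)}$, even if the diversity is arbitrarily weak. The same examples limit the noise stability of every reconstruction method.

These are local, worst-case statements. We do not claim that the solutions are globally unique or typical of optical systems. We have not treated aperture or amplitude constraints, or the modal form with radial basis functions. Theorem~\ref{thm:defocus} uses a particular defocus step and images with dark pixels. For that step, it remains open where the largest order lies between $2^{\Omega(m)}$ and $2^{O(m^2)}$.

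\appendix

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
Near $a^*$ we have $f\ge\kappa r^L/2$. By \eqref{eq:descent}, $f(a_k)$ does not increase and each step has length at most $\sqrt{f(a_0)/c_1}$. By induction, the sequence stays in any prescribed region $\{r<\delta\}$ if $r(a_0)$ is small enough.

The slope is semialgebraic and invariant under unimodular scalars. For a curve $\gamma$ in $Z$, its definition gives
\begin{equation}\label{eq:chain}
|(f\circ\gamma)'|\le|\nabla f|(\gamma)\,\norm{\gamma'}
\end{equation}
wherever both derivatives exist.

\textbf{Step 1: the upper bound.} We claim that $|\nabla f|\ge f/(2r)$ for small $r>0$. Otherwise, invariance and curve selection give a semialgebraic curve on which this fails, with $r(\gamma(t))=\norm{\gamma(t)-a^*}=t$. Puiseux expansion gives $\norm{\gamma'}\to1$ and $(f\circ\gamma)'\sim\lambda f(\gamma)/t$ with $\lambda\ge L$. This contradicts \eqref{eq:chain}.

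Write $f_k=f(a_k)$ and $\theta=1-2/L$. If some $f_k$ vanishes, the sequence is constant from then on. Otherwise the claim and \eqref{eq:descent} give $f_k-f_{k+1}\ge cf_{k+1}^{1+\theta}$. Hence
\[
f_{k+1}^{-\theta}-f_k^{-\theta}\ge f_{k+1}^{-\theta}\big(1-(1+cf_{k+1}^\theta)^{-\theta}\big)\ge c'>0.
\]
Thus $f_k=O(k^{-1/\theta})$, and (i) follows from $f\ge\kappa r^L/2$.

\textbf{Step 2: the choice of $A$.} Put $\Lambda=2Lc_2/c_1$. For small $t>0$, let $E_t$ be the set of values $\tau=f(a)$ at points with $r(a)=t$ and $|\nabla f|(a)\le\Lambda\tau/t$. By invariance and semialgebraic choice, we can select such a point $\gamma(t,\tau)$ semialgebraically, with $\norm{\gamma(t,\tau)-a^*}=t$.

By cell decomposition, $E_t$ is a union of points and of open intervals on which $\gamma(t,\cdot)$ is $C^1$ with monotone real coordinates. The number of pieces is bounded independently of $t$. On each interval the curve has length at most $4nt$, and \eqref{eq:chain} gives $1\le\Lambda\tau\norm{\partial_\tau\gamma}/t$. So $\int d\tau/\tau\le4n\Lambda$ over that interval.

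It follows that $E_t$ meets at most $J$ of the intervals $[2^jt^L,2^{j+1}t^L]$, $j\in\Z$, with $J$ independent of $t$. For fixed $j$, the set of $t$ for which they meet is semialgebraic. It therefore contains all small $t$ or no small $t$, and the first case occurs for at most $J$ values of $j$. Hence there are arbitrarily large $A=2^j$ such that, for small $r>0$,
\begin{equation}\label{eq:barrier}
Ar^L\le f\le2Ar^L\quad\Longrightarrow\quad|\nabla f|>\Lambda f/r.
\end{equation}

\textbf{Step 3: invariance of $V=\{f<Ar^L\}$.} Let $a\in V$ with $r=r(a)$ small. For $a_+\in T(a)$, put $r_+=r(a_+)$ and $\Delta=\norm{a_+-a}$. Since $\Delta^2\le Ar^L/c_1$ and $L>2$, we have $\Delta=o(r)$, so
\begin{equation}\label{eq:nojump}
r^L\le2r_+^L.
\end{equation}
Suppose that $a_+\notin V$. Then
\[
Ar_+^L\le f(a_+)<Ar^L-c_1\Delta^2\le2Ar_+^L.
\]
In particular $r_+<r$ and $c_1\Delta^2<A(r^L-r_+^L)\le ALr^{L-1}\Delta$. Using \eqref{eq:nojump} we obtain
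\[
|\nabla f|(a_+)\le c_2\Delta<\Lambda Ar_+^{L-1}\le\Lambda f(a_+)/r_+,
\]
which contradicts \eqref{eq:barrier}.

\textbf{Step 4: the lower bound.} Let $a_0\in V$ with $r(a_0)$ small, and write $r_k=r(a_k)$. By Step 3, all $a_k$ lie in $V$, so $r_k>0$. For large $k$ we have $r_k<r_0/2$. Let $j<k$ be the last index with $r_j>2r_k$. By \eqref{eq:nojump}, $r_j\le2r_{j+1}\le4r_k$. The Cauchy--Schwarz inequality and \eqref{eq:descent} give
\[
r_k<r_j-r_k\le\sum_{l=j}^{k-1}\norm{a_{l+1}-a_l}\le\sqrt{kf(a_j)/c_1}\le\sqrt{kA(4r_k)^L/c_1}.
\]
Thus $r_k^{L-2}\ge c_1/(4^LAk)$, which proves (ii). The last assertion follows from \eqref{eq:order} by taking $A>\kappa$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ae}}\label{app:ae}

\begin{proof}
Put $e=y-|Ua|^2$. The kernel of its derivative at $a^*$ contains $ia^*$, which is transverse to the hyperplane $\Sigma$ of \eqref{eq:slice}. On $\Sigma$ the kernel is therefore one-dimensional. Choose $2n_a-2$ components $\nu$ of $e$ with independent differentials, and complete them to analytic coordinates $(t,\nu)$ on $\Sigma$ centered at $a^*$.

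We have $\norm\nu_1\le f(t,\nu)$ and $f(t,0)\le f(t,\nu)+C\norm\nu$. Since $e(t,0)$ is analytic and not identically zero, $f(t,0)=\Theta(|t|^{L_0})$ for an integer $L_0\ge1$. It follows that $f\ge c(\norm\nu+|t|^{L_0})\ge c'r^{L_0}$. Thus $L\le L_0$ and $f(t,0)=O(|t|^L)$.

Choose $A$ in Proposition~\ref{prop:rate} so large that $f(t,0)\le f(t,\nu)/4$ at all nearby points with $f\ge Ar^L>0$. At such a point $\nu\ne0$, and for $0\le s\le1$,
\[
e(t,(1-s)\nu)=(1-s)e(t,\nu)+s\,e(t,0)+O(s\norm\nu^2).
\]
Close to $a^*$ this gives $f(t,(1-s)\nu)\le f(t,\nu)-s\norm\nu_1/2$. So the slope is at least a constant $c_3>0$ at these points and at their unimodular multiples.

On the other hand, \eqref{eq:descent} gives $|\nabla f|(a_1)\le c_2\sqrt{f(a_0)/c_1}<c_3$ for $a_0$ near $a^*$. Hence either $f(a_1)<Ar(a_1)^L$, and Proposition~\ref{prop:rate} applies, or $a_1=ca^*$ with $|c|=1$.

It remains to show that the second case occurs only on a null set. Let $\gamma(t)$ be the curve $\nu=0$. For $x=ce^{i\theta}\gamma(t)$, the block norms in the proof of Lemma~\ref{lem:descent} are $N_j=1+s_j+O(|t|^L)$, so
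\[
g_{a_0}(x)=n_y+\norm{U(x-a_0)}^2+O(|t|^L).
\]
If this is minimal at $\theta=t=0$, then $U(a^*-\bar ca_0)$ is orthogonal over $\R$ to the independent vectors $iUa^*$ and $U\gamma'(0)$. Thus $\bar ca_0$ lies in a fixed affine subspace of real codimension two. The unimodular multiples of this subspace form a null set.
\end{proof}

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

We first express the linkage as a kernel. Add a variable $\eta_0$, put
\[
p=\big(\sqrt{\ell-1/2}\,\rho,\ \xi_1,\dots,\xi_\ell,\ \sqrt2\eta_0,\dots,\sqrt2\eta_\ell\big),
\]
and define a positive semidefinite matrix $K$ by
\[
p^HKp=|i\xi_1-2\eta_0|^2+\sum_{j=1}^\ell|(1-i)\rho+\xi_j+i\xi_{j+1}-2\eta_j|^2,\qquad\xi_{\ell+1}=\rho .
\]
The extra variable and the scaling make all diagonal entries of $K$ equal to $2$. Its kernel is a copy of $X$, with $\eta_0=i\xi_1/2$. Let $p^*\in\ker K$ correspond to $\one$. No entry of $p^*$ vanishes.

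Lemma~\ref{lem:circ} places $K$ inside a convolution.

\begin{lemma}\label{lem:circ}
Let $\Gamma=\Z_m\times\Z_{m/2}$. There are a set $S\subset\Gamma$ indexing the entries of $p$, and a Hermitian matrix $H=(h(x-x'))_{x,x'\in\Gamma}$, whose principal submatrix on $S$ is $K$. Moreover, with $p^*$ extended by zero, $(Hp^*)(x)\ne0$ for every $x\notin S$.
\end{lemma}
\begin{proof}
Give $\eta_j$ the position $7j$. Give $\xi_j$, $1\le j\le\ell$, the position $7j-3$ for even $j$ and $7j-2$ for odd $j$. We claim that the entry of $K$ for two of these variables depends only on the difference of their positions.

The nonzero off-diagonal entries belong to the pairs $(\xi_j,\xi_{j+1})$, $(\xi_j,\eta_j)$ and $(\xi_{j+1},\eta_j)$, and they do not depend on $j$. In particular, a nonzero difference divisible by $7$ gives the entry $0$. The six nonzero differences of the residues $\{0,4,5\}$ are distinct modulo $7$. A difference not divisible by $7$ therefore determines the types of the two variables and the difference of their indices. This proves the claim.

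Put $b=\lfloor m/8\rfloor$. Since $7\ell<b\lfloor m/4\rfloor$, each position can be written as $n_1+bn_2$ with $0\le n_1<b$ and $0\le n_2<\lfloor m/4\rfloor$. Place the variable at $(n_1,n_2)\in\Gamma$, and let $S'$ be the set of these sites. It contains $0$. The difference in $\Gamma$ of two such sites determines the difference of their positions. Place $\rho$ at $s_0=(-2b,0)$ and let $S=S'\cup\{s_0\}$.

The first coordinates of $S'-S'$, $S'-s_0$ and $s_0-S'$ lie in
\[
(-b,b),\qquad[2b,3b),\qquad(-3b,-2b],
\]
respectively. The integers in $(-5b,3b)$ are distinct modulo $m$. Hence $h(s-s')=K_{ss'}$ is well defined on $S-S$.

Next we show that $x-S\not\subset S-S$ for $x\notin S$. Suppose otherwise and consider $x-s_0$. It cannot lie in $S'-s_0$, which leaves two cases.

\textbf{Case 1.} $x-s_0\in s_0-S'$. The first coordinate of $x$ lies in $(-5b,-4b]$. Thus $x-0\notin S-S$, a contradiction.

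\textbf{Case 2.} $x-s_0=d\in S'-S'$, where $d\ne0$. For each $s\in S'$, the first coordinate of $x-s$ lies in $(-4b,-b)$. Thus $x-s\in s_0-S'$, that is, $s-d\in S'$. A nonzero translation then maps the finite set of positions into itself, which is impossible.

The values of $h$ outside $S-S$ are free, subject to $h(-d)=\overline{h(d)}$. For $x\notin S$, the sum $\sum_{s\in S}h(x-s)p^*(s)$ contains a free value $h(d)$ with a nonzero coefficient. If $d\ne-d$ it may also contain $\overline{h(d)}$, which cannot cancel that term identically. So the sum is a nonconstant real-affine function of the free values. A generic choice makes all these finitely many sums nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\textbf{Step 1: the diversity.} Each site of $\Gamma$ has two preimages in $\Z_m^2$, which we put in a fixed order. A function $u$ on $\Z_m^2$ takes values $p+q$ and $p-q$ on them, where $p,q\in\C^\Gamma$. For $\delta>0$ put
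\[
v=\delta(I+H)p,
\]
and let $\mathcal Hu$ take the value $v$ on both preimages. The operator $\mathcal H$ is Hermitian and commutes with translations of $\Z_m^2$. So $\mathcal H=F\dia(\lambda)F^{-1}$ with $\lambda$ real and $\lambda=O(\delta)$. Put $\phi_1=2\arctan\lambda$, and fix $\delta$ so small that $\max|\phi_1|\le\varepsilon$.

Since $e^{i\phi_1}=(1+i\lambda)/(1-i\lambda)$, the invertible substitution $a=F^{-1}(I-i\mathcal H)u$ gives
\[
U_0a=u-i\mathcal Hu,\qquad U_1a=u+i\mathcal Hu.
\]
The four intensities at a site are $|p\pm q\pm iv|^2$. They are related by an invertible linear map to
\begin{equation}\label{eq:data}
|p|^2+|q|^2+|v|^2,\qquad\re(\bar pq),\qquad\im(\bar pv),\qquad\im(\bar qv).
\end{equation}

Define $a^*$ by $p=p^*$, with $q^*=0$ on $S$ and $q^*=v^*$ off $S$. On $S$ we have $v^*=\delta p^*$, and off $S$ we have $v^*\ne0$ by Lemma~\ref{lem:circ}. The last three quantities in \eqref{eq:data} vanish everywhere. The intensities are $(1+\delta^2)|p^*|^2$ on $S$ and $2|v^*|^2$ off $S$, so all are positive.

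\textbf{Step 2: the solution is isolated.} Consider a solution close to $a^*$. At a site off $S$, the numbers $q$ and $iv$ are independent over $\R$, so $\re(\bar pq)=\im(\bar pv)=0$ forces $p=0$. At a site of $S$, the numbers $p$ and $iv$ are independent, so $\re(\bar pq)=\im(\bar qv)=0$ forces $q=0$.

Thus $v=\delta(p+Kp)$ on $S$. For $s\in S$, the equation $\im(\bar pv)=0$ gives $(Kp)_s=\mu_sp_s$ with $\mu_s$ real and small. The first quantity in \eqref{eq:data} gives
\[
|p_s|^2=\psi_s(\mu_s),\qquad\psi_s(\mu)=\frac{(1+\delta^2)|p_s^*|^2}{1+\delta^2(1+\mu)^2}.
\]
Note that $\psi_s'<0$ near $0$.

The solution set is semialgebraic. Every sufficiently close solution is therefore joined to $a^*$ by a continuous path of nearby solutions that is $C^1$ off a finite set. Along this path,
\[
\frac{d}{dt}\,p^HKp=\sum_{s\in S}\mu_s\frac d{dt}|p_s|^2=\sum_{s\in S}\mu_s\psi_s'(\mu_s)\frac{d\mu_s}{dt}.
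\]
Integration gives
\[
0\le p^HKp=\sum_{s\in S}\int_0^{\mu_s}\mu\,\psi_s'(\mu)\,d\mu .
\]
Each integral is negative unless $\mu_s=0$. Hence $Kp=0$ and $|p|=|p^*|$. Lemma~\ref{lem:link}(i) gives $p=cp^*$ with $|c|=1$, and then $v=cv^*$. Off $S$, the data now say that $|q|=|v|$ and that $q/v$ is real. By closeness $q=v$, so $a=ca^*$.

\textbf{Step 3: the order.} Let $p(t)\in\ker K$ correspond to the curve of Lemma~\ref{lem:link}(ii), extended by zero. Put $q=0$ on $S$ and
\[
q=v\,\sqrt{2|v^*|^2/|v|^2-1}\qquad\mbox{off }S.
\]
This defines an analytic curve $a(t)$ through $a^*$. The last three quantities in \eqref{eq:data} vanish along it. The first is constant off $S$ and equals $(1+\delta^2)|p(t)|^2$ on $S$. Thus $f(a(t))=O(t^{2^\ell})$. Since $w(t)$ is a complex-linear function of $a(t)$, we also have $r(a(t))\ge c|t|$. Hence $L\ge2^\ell\ge4$, and Lemma~\ref{lem:upper} completes (ii).

\textbf{Step 4: the kernel of the derivative.} Let $(\dot p,\dot q)$ be annihilated by the derivative of \eqref{eq:data} at $a^*$. Off $S$ we get $\re(\overline{\dot p}\,v^*)=\im(\overline{\dot p}\,v^*)=0$, so $\dot p=0$ there. In the same way $\dot q=0$ on $S$. On $S$, the third and first quantities give
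\[
(K\dot p)_s=\mu_sp_s^*,\qquad(1+\delta^2)\re(\overline{p_s^*}\,\dot p_s)=-\delta^2\mu_s|p_s^*|^2,\qquad\mu_s\in\R.
\]
Consequently
\[
0\le\dot p^HK\dot p=-\frac{\delta^2}{1+\delta^2}\sum_{s\in S}\mu_s^2|p_s^*|^2,
\]
and all $\mu_s$ vanish. So $\dot p$ corresponds to a purely imaginary vector of $X$. Off $S$, the first and fourth quantities determine $\dot q$ from $\dot v$, and hence from $\dot p$. By Lemma~\ref{lem:link}(iii), the kernel has dimension at most two. It contains the independent vectors $ia^*$ and $a'(0)$, so its dimension is two.

Finally, scale $a^*$ so that all intensities are at most $1$. This preserves isolation, the order and the kernel dimension, and it gives (i). Proposition~\ref{prop:ae} gives (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:defocus}}\label{app:defocus}

\begin{proof}
The masks $e^{i\phi_d}$ are well defined on $\Z_m^2$ because $m$ is even.

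\textbf{Step 1: a basis of combs.} We use a finite version of the Zak basis \cite{Zak}. A \emph{label} is a pair $\beta,\gamma\in\{0,\dots,N-1\}^2$, and we write $\alpha=\gamma-\beta\in\Z^2$. For $\epsilon\in\{0,1\}^2$, let $b_{\beta\gamma\epsilon}$ be supported on $\alpha+N\Z^2$, with
\[
b_{\beta\gamma\epsilon}(\alpha+Ns)=e^{\pi i(\beta+N\epsilon)\cdot s/N},\qquad s\in\Z_{2N}^2 .
\]
On each coset of $N\Z^2$, every character occurs exactly once, up to a constant factor. So these vectors form a basis, and we write $a=\sum c_{\beta\gamma}(\epsilon)b_{\beta\gamma\epsilon}$ with $c_{\beta\gamma}\in\C^4$.

We have
\[
e^{i\phi_d(\alpha+Ns)}=e^{\pi id|\alpha|^2/m}\,e^{\pi id\,\alpha\cdot s/N}\,i^{d|s|^2}.
\]
Since $i^{n^2}=\frac{1+i}2(1-i(-1)^n)$ for integers $n$, multiplication by $i^{|s|^2}$ acts on $c_{\beta\gamma}$ through
\[
W=W_1\otimes W_1,\qquad W_1=\frac{1+i}2\begin{pmatrix}1&-i\\-i&1\end{pmatrix}.
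\]
Summing the characters gives
\begin{equation}\label{eq:comb}
(U_da)(\omega)=2\sum_{\beta+d\alpha+N\epsilon\,\equiv\,\omega\ (\mathrm{mod}\ 2N)}
e^{\pi i(d|\alpha|^2-2\omega\cdot\alpha)/m}\,(W^dc_{\beta\gamma})(\epsilon),
\end{equation}
where the sum is over $\beta$, $\gamma$ and $\epsilon$.

We draw three consequences from \eqref{eq:comb}.
\begin{itemize}
\item For fixed $\beta,\epsilon$, call the array $\gamma\mapsto c_{\beta\gamma}(\epsilon)$ a \emph{row}. On the pixels $\omega\equiv\beta+N\epsilon\pmod{2N}$, image $0$ records the modulus of the $N\times N$ Fourier transform of this row, after its entries are multiplied by fixed unimodular factors.
\item For fixed $\gamma,\epsilon$, call $\beta\mapsto(Wc_{\beta\gamma})(\epsilon)$ a \emph{column}. Image $1$ records the same information about this column, on the pixels $\omega\equiv\gamma+N\epsilon\pmod{2N}$.
\item In image $d$, labels with different values of $d\gamma-(d-1)\beta$ modulo $N$ contribute to disjoint sets of pixels.
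\end{itemize}

The matrix $W^2$ is a permutation. With $\sigma=z_1+z_2+z_3+z_4$, direct multiplication gives
\begin{equation}\label{eq:fourbar}
W\begin{pmatrix}z_1\\iz_2\\iz_3\\z_4\end{pmatrix}
=-\begin{pmatrix}i(z_4-\sigma/2)\\z_2-\sigma/2\\z_3-\sigma/2\\i(z_1-\sigma/2)\end{pmatrix}.
\end{equation}
For a closed quadrilateral, $\sigma=0$, every power of $W$ therefore permutes the four sides up to fixed unimodular factors.

\textbf{Step 2: placing the linkage.} Let $Q=\{0,\dots,\lceil N/2\rceil-1\}^2$, so that $|Q|\ge m/8$. We choose distinct points $\beta_0,\dots,\beta_\ell\in Q$ and distinct points $\gamma_0,\dots,\gamma_{\ell+1},\gamma_1',\dots,\gamma_\ell'\in Q$. Let $e_1,\dots,e_4$ be the standard basis of $\C^4$. For $w\in X$, define the pupil function $Ew$ by the coefficients
\begin{equation}\label{eq:encode}
\begin{aligned}
&c_{\beta_j\gamma_j'}=\big((1-i)\rho,\ i\xi_j,\ -\xi_{j+1},\ -2\eta_j\big)^T&&(1\le j\le\ell),\\
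&c_{\beta_j\gamma_0}=\rho e_1,\quad c_{\beta_j\gamma_j}=\xi_je_2,\quad c_{\beta_j\gamma_{j+1}}=\xi_{j+1}e_3&&(1\le j\le\ell),\\
&c_{\beta_0\gamma_0}=\rho e_1,\quad c_{\beta_0\gamma_{\ell+1}}=\xi_{\ell+1}e_1.
\end{aligned}
\end{equation}
All other coefficients are zero. The first line has the form \eqref{eq:fourbar}, and its $\sigma$ is the left-hand side of \eqref{eq:link}. We call the coefficients in the last two lines \emph{connectors}.

We require that, for each $2\le d<n_d$, the $4\ell+2$ labels in \eqref{eq:encode} have distinct values of $d\gamma-(d-1)\beta$ modulo $N$. Choose the points one at a time, beginning with $\gamma_0$. Each later point belongs to at most four labels. The condition for a pair of labels involves at least two points after cancellation, with coefficients $\pm d$ or $\pm(d-1)$. We impose it when the last of these points is chosen, and it then excludes at most $d^2$ values. Including distinctness, the number of values excluded at any step is at most
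\[
2\ell+1+4(4\ell+1)\frac{n_d^3}3<7\ell n_d^3<\frac m8,
\]
where we used $2\le\ell\le m/(4n_d)^3$. The choice is therefore possible. Put $a^*=E\one$.

\textbf{Step 3: a nearly invisible motion.} Each pixel of $U_dEw$ is a constant multiple of a single coordinate of $w\in X$. For $d=0$, this holds because each row involves only one coordinate. For $d=1$, each column at $\gamma_0,\dots,\gamma_{\ell+1}$ involves only one coordinate, and so does each column at $\gamma_j'$, by \eqref{eq:fourbar}. For $d\ge2$, at most one label of \eqref{eq:encode} contributes to a pixel, and the observation after \eqref{eq:fourbar} applies.

Along the curve $a(t)=Ew(t)$ given by Lemma~\ref{lem:link}(ii), all pixel moduli therefore change by $O(t^{2^\ell})$. Since $E$ is linear and injective, $r(a(t))\ge c|t|$.

\textbf{Step 4: the solution is isolated.} Let $a$ be a solution close to $a^*$. Rows and columns that vanish for $a^*$ also vanish for $a$. Hence $c_{\beta\gamma}=0$ unless $\beta,\gamma\in Q$.

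We use the standard factorization argument for oversampled Fourier data \cite{Hayes}. Since $2\lceil N/2\rceil-1\le N$, the Fourier modulus of an array supported in $Q$ determines its aperiodic autocorrelation. If the array is nonzero, its generating polynomial thus divides a known nonzero Laurent polynomial. By unique factorization there are finitely many such divisors up to scalar multiples of monomials. The support leaves finitely many monomials, and the norm fixes the modulus of the scalar. So only finitely many arrays fit the data, up to a unimodular factor.

By closeness, each row and each column of $a$ is therefore a unimodular multiple of the corresponding one of $a^*$. The rows show that zero entries remain zero and that every other entry acquires a unimodular factor. They also show that the first three entries of $c_{\beta_j\gamma_j'}$ acquire the same factors as the three connectors at $\beta_j$, and that the two connectors at $\beta_0$ acquire equal factors. Since $W$ has no zero entry, the columns show that connectors with the same $\gamma$ acquire equal factors.

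Thus the coefficients of $a$ have the form \eqref{eq:encode}, with $\rho,\xi_j,\eta_j$ unimodular and close to $1$, and with $\xi_{\ell+1}=\rho$. It remains to check that each quadrilateral is closed. The columns at $\gamma_j'$ and \eqref{eq:fourbar} give $|z_l-\sigma/2|=1=|z_l|$ for $l=2,3$, that is,
\[
\re(\bar z_2\sigma)=\re(\bar z_3\sigma)=|\sigma|^2/4.
\]
Here $z_2=\xi_j$ is close to $1$ and $z_3=i\xi_{j+1}$ is close to $i$. Hence $|\sigma|\le C|\sigma|^2$, and $\sigma=0$ because $\sigma$ is small. So $a=Ew$ with $w\in X$ and $|w|=\one$. By Lemma~\ref{lem:link}(i), $a$ is a unimodular multiple of $a^*$.

The solution $a^*$ is therefore isolated, and Step 3 gives $L\ge2^\ell\ge4$. Lemma~\ref{lem:descent} and Proposition~\ref{prop:rate}, with $Z=\C^{n_a}$, give the stated rate.
\end{proof}

\end{document}
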